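# Stein Variational Gradient Descent Is Unstable in Every Rényi Divergence of Order Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population limit, Stein Variational Gradient Descent (SVGD) decreases the KL divergence to its target $\pi$ at every step. We show that this property does not extend to any Rényi divergence of order $q>1$, even as a stability bound. Take a Gaussian target in any dimension and a Gaussian or inverse multiquadric kernel. For every $\varepsilon>0$, we construct a smooth initial density within a factor $1\pm\varepsilon$ of $\pi$ from which SVGD raises the Rényi divergence of order $1+\varepsilon$ above $1/\varepsilon$. The same initialization works for all admissible step sizes. The proof covers smooth radial strongly log-concave targets and a broad class of smooth radial kernels. For the Gaussian kernel, the divergence reached is polynomial in the elapsed time, which is optimal up to the exponent. We also give a smooth bounded kernel for which high moments of the iterates are unstable.

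## 1 Introduction

Many algorithms for sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ are analysed as descent methods for the Kullback–Leibler divergence $\mathrm{KL}(\cdot|\pi)$. For the Langevin diffusion, KL is only one of many Lyapunov functionals. Every Rényi divergence decreases along the diffusion, and bounds of the form $1-\varepsilon\le d\mu/d\pi\le1+\varepsilon$ are preserved. Rényi guarantees are now standard for Langevin-type algorithms (Vempala and Wibisono, 2019). They control rare events and importance weights, and they provide the warm starts that high-accuracy samplers require (Altschuler and Chewi, 2024).

SVGD (Liu and Wang, 2016) is a deterministic alternative, which transports the current distribution along a vector field taken from a reproducing kernel Hilbert space (RKHS). Korba et al. (2020) proved a descent lemma for it in KL, by showing that the Hessian of KL is bounded once it is restricted to the RKHS. There is a good reason to hope for more. Near $\pi$, KL agrees to second order with half the $\chi^2$ divergence, and the linearized dynamics does not increase $\chi^2$.

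Our first result is that the descent lemma is nevertheless optimal on the Rényi scale. The equilibrium $\pi$ is stable for the orders $q\le1$ and unstable for every $q>1$. This holds for the most common kernels and a Gaussian target, and for initial density ratios arbitrarily close to $1$ in $C^1$. Our second result concerns moments. Korba et al. use a uniform bound on the first moment of the iterates as a hypothesis. For a Gaussian target, the descent lemma itself bounds the second moment. We show that high moments admit no such bound, however close the initialization is to $\pi$.

Both results have the same cause. When SVGD corrects a small error, the kernel extrapolates the correction into the tail of $\pi$, where there is too little mass to react to it.

Sections 2 and 3 fix the setting and discuss earlier work. Section 4 states the main theorem and outlines its proof, and Section 5 treats moments. Full proofs follow the references.

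## 2 Preliminaries on Rényi divergences

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $Jg$ for a Jacobian, and $H_V$ for the Hessian of $V$. We identify measures with their densities. A function is *radial* if it is invariant under $O(d)$, and we then write $F(r)$ for its value on $\{|x|=r\}$.

For $q\ne1$, the Rényi divergence of order $q>0$ is
$$D_q(\mu|\pi)=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\pi}\Big)^q d\pi ,$$
and $D_1=\mathrm{KL}$. It is nondecreasing in $q$, and $D_2=\log(1+\chi^2)$ (van Erven and Harremoës, 2014). For $q>1$ and any Borel set $\Sigma$, Hölder's inequality gives
$$D_q(\mu|\pi)\ \ge\ \log\frac1{\pi(\Sigma)}-\frac q{q-1}\log\frac1{\mu(\Sigma)}.\tag{1}$$

## 3 Presentation of SVGD

### 3.1 Target and kernel

Let $k$ be a positive semi-definite kernel with RKHS $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscript refer to these two spaces. We assume the following throughout.

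- **(H1)** $V$ is smooth and radial, its third derivatives are bounded, and $mI\preceq H_V\preceq MI$ with $m>0$.
- **(H2)** $k(x,y)=\kappa(x-y)$, where $\kappa$ is smooth and radial.
- **(H3)** $\mathcal H_0$ contains a function $\zeta$ with $\zeta(0)>0$ and $0\le\zeta(x)\le Ce^{-\sqrt{|x|}}$.

These conditions hold for the Gaussian kernel and the inverse multiquadric (IMQ) kernels, with any bandwidth. Indeed, the spectral measure of a nonconstant scale mixture of Gaussians dominates a multiple of that of a single Gaussian. Its RKHS therefore contains a Gaussian function (Aronszajn, 1950).

Translations are isometries of $\mathcal H_0$, and each derivative of a function in $\mathcal H_0$ is bounded by a constant times its norm. We use two explicit forms of this fact:

- With $B^2=\max(\kappa(0),-\Delta\kappa(0))$, we have $|g(x)|\le B\|g\|$ and $|Jg(x)|\le B\|g\|$.
- With $B_j=|\partial_1^{2j}\kappa(0)|^{1/2}$, the $j$-th derivative of $F\in\mathcal H_0$ in any unit direction is at most $B_j\|F\|$.

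### 3.2 The algorithm and the Hessian at the target

The Stein operator is $\mathcal Ag=\operatorname{div}g-\nabla V\cdot g$. The SVGD velocity $v_\mu\in\mathcal H$ is defined by
$$\langle v_\mu,g\rangle=\int\mathcal Ag\,d\mu\qquad\text{for all }g\in\mathcal H,$$
and $\|v_\mu\|^2$ is the Stein Fisher information. In the population limit, SVGD is the iteration
$$\mu_{n+1}=(I+\gamma v_n)_\#\mu_n,\qquad v_n=v_{\mu_n}.$$
We write $X_n=(I+\gamma v_{n-1})\circ\dots\circ(I+\gamma v_0)$, so that $\mu_n=(X_n)_\#\mu_0$. If $\mu_0=(1+h)\pi$ and $\gamma B\|v_i\|<1$ for $i<n$, then $X_n$ is a diffeomorphism and
$$\log\frac{d\mu_n}{d\pi}(X_n(x))=\log(1+h(x))+V(X_n(x))-V(x)-\log\det JX_n(x).\tag{2}$$

We fix $\gamma_0<2/((1+M)B^2)$ and consider step sizes $0<\gamma\le\gamma_0$. Every step size allowed by Korba et al. (2020, Corollary 6) is of this form. Unless stated otherwise, the constants $c,C>0$ depend only on $d,V,\kappa,\gamma_0$ and may change from line to line.

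Suppose that $g\in\mathcal H$ has a symmetric Jacobian. Integrating the identity $g\cdot\nabla\mathcal Ag=\mathcal A(Jg\,g)-|Jg|^2-g\cdot H_Vg$ against $\pi$ gives
$$\mathcal E(g):=\int(\mathcal Ag)^2d\pi=\int\big(g\cdot H_Vg+|Jg|^2\big)d\pi .$$
This is the Hessian of KL at $\pi$ in the direction $g$, and
$$m\|g\|_{L^2(\pi)}^2\le\mathcal E(g)\le(1+M)B^2\|g\|^2.\tag{3}$$
The upper bound is the one behind the descent lemma. Our construction uses directions in which $\mathcal E$ is extremely small.

### 3.3 Related work

Descent in KL goes back to Liu (2017) and Korba et al. (2020). The latter assume that the Stein Fisher information stays bounded along the trajectory. Salim et al. (2022) removed this assumption under Talagrand's inequality T1, and Liu et al. (2026) removed it under upper smoothness of $V$ alone. None of these results controls a Rényi divergence of order above one.

Such divergences have appeared in connection with modified dynamics. Chewi et al. (2020) interpret SVGD as a kernelized gradient flow of $\chi^2$ and propose a kernel built from the Langevin generator. Sun and Richtárik (2022) add importance weights to the update and analyse the result through Rényi divergences.

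The closest works are two local stability theorems for the SVGD flow. Carrillo and Skrzeczkowski (2025) use the monotonicity of an $L^2(\pi)$ norm under the linearized dual equation to prove stability in a weak norm over algebraically long times. Chizat et al. (2026) work on the torus with Riesz kernels. They prove that smooth initializations close to $\pi$ converge in $L^2$, which on the torus is equivalent to convergence in $\chi^2$. Theorem 2 shows that local stability in $\chi^2$ is false for smooth kernels on $\mathbb R^d$. We know of no earlier instability result for SVGD in Rényi divergence.

Several of our tools are classical. Proposition 4 absorbs nonlinear terms into the linearized dissipation, in the spirit of the two works just cited. Proposition 5 rests on polynomial extrapolation, and the effect it captures is related to the Runge phenomenon for kernel interpolation (Platte and Driscoll, 2005). Lemma 9 is the dual form of kernel regression with absolute loss, and its dyadic differences are a standard device of real interpolation (Bergh and Löfström, 1976).

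## 4 Instability in Rényi divergence

We call a probability measure $\mu_0=(1+h)\pi$ an *$\varepsilon$-perturbation* of $\pi$ if $h$ is smooth and $\|h\|_{C^1}:=\|h\|_\infty+\|\nabla h\|_\infty\le\varepsilon$. We first record what the descent lemma gives for such initializations.

**Proposition 1.** *Let $\varepsilon$ be small enough and let $\mu_0$ be an $\varepsilon$-perturbation of $\pi$. Then $\mathrm{KL}(\mu_n|\pi)$ is nonincreasing and at most $\varepsilon^2$. Moreover, for every $q\in(1,\infty)$ and every $n$,*
$$D_q(\mu_n|\pi)\le C_q(1+\varepsilon^2\gamma n).$$

Thus these divergences are finite and grow at most linearly in the time $\gamma n$. Our lower bound is expressed through a function $G$ that depends on the regularity of the kernel.

| Case | Condition, for some $b>0$ and all $j\ge1$ | Example | $G(T)$ |
|---|---|---|---|
| (i) | none | any kernel satisfying (H2) and (H3) | $(\log T)^p$, for any fixed $p>0$ |
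| (ii) | $B_j\le b^jj!$ | IMQ | $\exp(c\sqrt{\log T})$, for some $c>0$ |
| (iii) | $B_j\le b^j\sqrt{j!}$ | Gaussian | $T^c$, for some $c\in(0,1)$ |

**Theorem 2.** *Assume (H1)–(H3), in any dimension $d\ge1$. There are arbitrarily large $T$ with the following property. For $\varepsilon=1/G(T)$, there is an $\varepsilon$-perturbation $\mu_0$ of $\pi$ such that, for every $\gamma\in(0,\gamma_0]$ and $N=\lfloor T/\gamma\rfloor$,*
$$D_{1+\varepsilon}(\mu_N|\pi)\ \ge\ \frac1\varepsilon .$$
*If $\gamma\ge1/T$, the same bound holds for the average $\frac1N\sum_{n=1}^N\mu_n$.*

Together with Proposition 1 and monotonicity in $q$, this locates the threshold exactly.

**Corollary 3.** *Fix $\gamma\in(0,\gamma_0]$ and a small $\varepsilon>0$. The supremum of $D_q(\mu_n|\pi)$ over all $n$ and all $\varepsilon$-perturbations $\mu_0$ is at most $\varepsilon^2$ if $q\le1$, and is infinite if $q>1$.*

The proof of Theorem 2 compares two time scales. Write the initial velocity as $v_0=af$ with $\|f\|=1$. Where $f$ is of order one, points move a unit distance in time $1/a$. In the linearized dynamics, the velocity needs a time of order $1/\mathcal E(f)$ to change. If $\mathcal E(f)\ll a$, SVGD should therefore follow the fixed field $f$ for a long time. The first step proves this for the nonlinear iteration.

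**Proposition 4.** *Let $K$ be large enough, and let $\mu_0$ be a $(1/K)$-perturbation of $\pi$, radial if $d\ge2$. Write $v_0=af$ with $\|f\|=1$, and set $S=(|f|^2+|Jf|^2+|D^2f|^2)^{1/2}$. Assume that*
$$e^{-K}\le a\le K^{-35},\qquad\int S^2d\pi\le aK^{-35}.$$
*Then $\|v_n-v_0\|\le aK^{-7}$ for every $\gamma\le\gamma_0$ and every $n$ with $\gamma n\le K/a$.*

Since $a=\int h\,\mathcal Af\,d\pi$, the speed that a bounded perturbation can produce is governed by an $L^1(\pi)$ norm. The rate $\mathcal E(f)$ is instead a squared $L^2(\pi)$ norm. The second step shows that, for smooth functions, the second quantity is much smaller than the first.

**Proposition 5.** *Let $\Lambda$ be large, and let $F\in\mathcal H_0$ satisfy $\|F\|\le1$ and $\|F\|_{L^1(\pi)}\le1/\Lambda$. Then*
$$\int F^2d\pi\le\frac1{\Lambda\,\Gamma(\Lambda)},$$
*where in each of the cases (i)–(iii) the function $\Gamma$ has the form given for $G$.*

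The third step builds a field that attains the speed allowed by its $L^1(\pi)$ norm, up to logarithms, and that has an attracting sphere.

**Proposition 6.** *There are $C_1\ge1$ and arbitrarily large $\Lambda$ such that the following holds with $P=(\log\Lambda)^{C_1}$. There is a field $f(x)=u(|x|)x/|x|$ with $\|f\|=1$ such that:*

*(a) for some smooth radial $H$ with $\int H\,d\pi=0$ and $\|H\|_{C^1}\le P\Lambda$, we have $\langle f,g\rangle=\int H\,\mathcal Ag\,d\pi$ for all $g\in\mathcal H$;*

*(b) every entry $F$ of $f$, $Jf$ and $D^2f$ satisfies $\|F\|\le P$ and $\|F\|_{L^1(\pi)}\le P/\Lambda$;*

*(c) for some $r_*\in[1,P]$, we have $u(r_*)=0$ and $u'(r_*)\le-1/P$.*

Starting from $(1+aH)\pi$, SVGD then squeezes a mass of at least $e^{-CP^2}$ into a shell of width $e^{-cK/P}$. Proposition 5 allows $K$ to exceed any fixed power of $P$, and (1) gives the theorem.

**Remark 1.** Neither $\mu_0$ nor $T$ depends on $\gamma$, so a smaller step size does not remove the instability. The squeezed mass is small, as it must be since KL stays below $\varepsilon^2$.

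## 5 Instability of moments

The same mechanism can expel mass instead of compressing it. Our example adds a constant to the Gaussian kernel. The resulting kernel is smooth, bounded and translation invariant, and it falls under case (iii).

**Theorem 7.** *Let $d=1$, $\pi=\mathcal N(0,1)$ and $k(x,y)=1+e^{-(x-y)^2/2}$. There are $c>0$ and arbitrarily large $T$ for which some $T^{-c}$-perturbation $\mu_0$ of $\pi$ satisfies, for every $\gamma\le\gamma_0$ and $N=\lfloor T/\gamma\rfloor$,*
$$\mu_N\big([T^c,\infty)\big)\ge T^{-17}.$$
*In particular, $\int|x|^pd\mu_N\ge T$ for every $p\ge18/c$.*

In contrast, the variational formula for KL gives $\int x^2d\mu_n\le4\,\mathrm{KL}(\mu_n|\pi)+4\log\int e^{x^2/4}d\pi$. By Proposition 1, the second moment is therefore uniformly bounded along all these trajectories.

## 6 Conclusion

Among Rényi divergences, KL is the strongest for which SVGD with the usual smooth kernels has a descent lemma, or even a stability bound. Unlike the Langevin diffusion, SVGD does not preserve warm starts.

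Our initializations depend on the horizon $T$, and we do not prove that a single trajectory has unbounded Rényi divergence. For the Gaussian kernel, the worst growth exponent lies in $(0,1]$ by Theorem 2 and Proposition 1, but we have not determined it. We also do not know the smallest unstable moment in Theorem 7, or whether rough kernels such as the Laplace kernel avoid the instability.

## 7 Proofs

By (H1), we have $|\nabla V(x)|\le M|x|$ and $ce^{-M|x|^2/2}\le\pi(x)\le Ce^{-m|x|^2/2}$. The auxiliary Lemmas 8–10 are proved in Section 8.

### 7.1 Proof of Proposition 1

Choose $\alpha>1$ with $\gamma_0(\alpha^2+M)B^2<2$. If $\mathrm{KL}(\mu|\pi)<\infty$ and $B\|g\|\le1-1/\alpha$, then
$$\mathrm{KL}((I+g)_\#\mu|\pi)\le\mathrm{KL}(\mu|\pi)-\langle v_\mu,g\rangle+\tfrac12(\alpha^2+M)B^2\|g\|^2.\tag{4}$$
This is the descent lemma of Korba et al. (2020, Proposition 5), for a general direction as in Salim et al. (2022, Proposition 3.1). It follows from a Taylor expansion of $t\mapsto\int[V(x+tg)-\log\det(I+tJg)]\,d\mu$.

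If $\mathrm{KL}(\mu|\pi)\le\varepsilon^2$, then (4) with $g=\varepsilon v_\mu/\|v_\mu\|$ gives $\|v_\mu\|\le C\varepsilon$. (Liu et al. (2026) also bound $\|v_\mu\|$ in terms of KL.) For small $\varepsilon$, we may thus apply (4) with $g=\gamma v_\mu$. Since $\mathrm{KL}(\mu_0|\pi)\le\int h^2d\pi\le\varepsilon^2$, induction gives
$$\mathrm{KL}(\mu_{n+1}|\pi)\le\mathrm{KL}(\mu_n|\pi)-c\gamma\|v_n\|^2 .$$

By Cauchy–Schwarz, $\ell_n=\gamma\sum_{i<n}\|v_i\|$ satisfies $\ell_n^2\le C\varepsilon^2\gamma n$. The right side of (2) is at most $\varepsilon+C\ell_n(1+|x|)+C\ell_n^2$. Multiply by $q-1$, exponentiate, and integrate against $\mu_0\le2\pi$. The Gaussian tail bound gives $D_q(\mu_n|\pi)\le C_q(1+\ell_n^2)$. ∎

### 7.2 Proof of Proposition 4

If $d=1$, let $\mathcal H_*=\mathcal H$. If $d\ge2$, let $\mathcal H_*$ be the closed subspace of $O(d)$-equivariant fields, which are gradients of radial functions. Fields in $\mathcal H_*$ have symmetric Jacobians, and every $v_n$ lies in $\mathcal H_*$ by symmetry.

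Define the operator $Q$ on $\mathcal H_*$ by $\langle Qg,g'\rangle=\int\mathcal Ag\,\mathcal Ag'\,d\pi$. By (3), $0\preceq Q\preceq(1+M)B^2$. Set
$$w_n=v_n-v_0,\qquad\tau=aK^{-16},\qquad[g]^2=\mathcal E(g)+\tau\|g\|^2 .$$

We argue by induction. Assume that $\gamma(n+1)\le K/a$ and that $\|w_i\|\le aK^{-7}$ for all $i\le n$. Then $\|v_i\|\le2a$, so (2) applies.

**Step 1: trajectories barely move where $S$ is small.** Let $\theta\in\{K^{-4},K^{-6}\}$. Suppose that a trajectory $x_i=X_i(x)$, $0\le i\le n$, passes through a point $y=x_{i_0}$ with $S(y)\le\theta$.

On the ball of radius $3K\theta$ around $y$, Taylor's formula gives $|f|\le\theta+3K\theta^2+CK^2\theta^2\le\frac32\theta$. On the same ball $S\le CK\theta$, because $S$ is $C$-Lipschitz. The induction hypothesis then yields, on this ball and for $i\le n$,
$$|v_i|\le2a\theta,\qquad|Jv_i|+|D^2v_i|\le CaK\theta .$$
Any single step has length at most $2\gamma Ba\le K\theta$. Hence, by induction forwards and backwards from $i_0$, the trajectory stays in the ball and
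$$|x_i-y|\le2a\theta\gamma|i-i_0|\le2K\theta.\tag{5}$$
Along the trajectory we have
$$JX_{i+1}=(I+\gamma Jv_i)JX_i,\qquad D^2X_{i+1}=(I+\gamma Jv_i)D^2X_i+\gamma D^2v_i[JX_i,JX_i].$$
Since $\gamma n\cdot aK\theta\le K^2\theta\le K^{-2}$, these recursions give
$$|JX_n(x)-I|+|D^2X_n(x)|\le CK^2\theta.\tag{6}$$

**Step 2: $\mu_n$ is close to $\pi$ outside a set of small mass.** Let $\omega=d\mu_n/d\pi$. Insert (5) and (6), with $\theta=K^{-4}$ and $y=X_n(x)$, into (2) and into its gradient. If $|y|\le K$, the gradient of $V(X_n(x))-V(x)$ is
$$(JX_n-I)^\top\nabla V(y)+\nabla V(y)-\nabla V(x)=O(1/K).$$
All the other terms are also $O(1/K)$. Therefore
$$|\omega-1|+|\nabla\omega|\le C/K\quad\text{on }\{y:S(y)\le K^{-4},\ |y|\le K\}.\tag{7}$$

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set
$$\chi(y)=\chi_0\big(K^8S(y)^2\big)\,\chi_0\big(|y|^2/K^2\big).$$
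Then (7) holds on the support of $\chi$. Also $|\nabla\chi|\le CK^4$ everywhere, and $\nabla\chi=0$ on $\Omega=\{\chi=1\}$.

Let $Z=\{S>K^{-6}\}\cup\{|x|>K/2\}$. If $x\notin Z$, then $x\in\Omega$. In that case (5) with $\theta=K^{-6}$ gives $|X_n(x)-x|\le2K^{-5}$, so $X_n(x)\in\Omega$ as well. For every $x$ we have $|X_n(x)|\le|x|+2BK$. By Markov's inequality and $a\ge e^{-K}$,
$$\int_{\Omega^c}(1+|y|^2)\,d(\pi+\mu_n)\le C\int_Z(K^2+|x|^2)\,d\pi\le CK^{14}\!\int S^2d\pi+Ce^{-cK^2}\le CaK^{-21}.\tag{8}$$

**Step 3: the velocity follows the linearized equation.** Define $E_n\in\mathcal H_*$ by $v_{n+1}=v_n-\gamma Qv_n+\gamma E_n$. We claim that
$$|\langle E_n,g\rangle|\le\frac CK[v_n][g]\qquad\text{for all }g\in\mathcal H_*.\tag{9}$$
The function $\mathcal Ag$ and its first two derivatives are bounded by $C(1+|y|)\|g\|$. We expand
$$\langle v_{n+1}-v_n,g\rangle=\int\big[\mathcal Ag(y+\gamma v_n(y))-\mathcal Ag(y)\big]d\mu_n(y)$$
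to second order. In the first-order term, we split $\mu_n=\chi\omega\pi+(1-\chi)\mu_n$ and integrate the first part by parts. This gives $\langle E_n,g\rangle=e_1+e_2+e_3$, where
$$e_1=-\int\mathcal Ag\,\big[(\chi\omega-1)\mathcal Av_n+v_n\cdot\nabla(\chi\omega)\big]d\pi,$$
$$e_2=\int(1-\chi)\,v_n\cdot\nabla\mathcal Ag\,d\mu_n,\qquad|e_3|\le C\|g\|\int(1+|y|)|v_n|^2d\mu_n .$$

By (8), the set $\Omega^c$ contributes to these three terms at most
$$CK^4\cdot aK^{-21}\|v_n\|\|g\|=\frac CK\,\tau\|v_n\|\|g\|.$$
On $\Omega$, the integrand of $e_2$ vanishes. By (7) and (3), the contribution of $\Omega$ to $e_1$ is at most $(C/K)\,\mathcal E(v_n)^{1/2}\mathcal E(g)^{1/2}$. Its contribution to $e_3$ is at most
$$CK\|g\|\,\mathcal E(v_n)\le CKa\tau^{-1/2}[v_n][g].$$
Since $a\tau^{-1/2}=a^{1/2}K^8\le K^{-2}$, this proves (9).

**Step 4: energy estimate.** We have $w_{n+1}=(I-\gamma Q)w_n+\gamma F_n$ with $F_n=E_n-Qv_0$. By (9),
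$$|\langle F_n,g\rangle|\le\varphi\,[g],\qquad\text{where }\varphi=\frac CK[w_n]+2[v_0].$$
In particular $\|F_n\|\le C\varphi$. The hypothesis on $S$ gives $[v_0]^2\le2a^2\tau$.

Let $c_0=2-\gamma_0(1+M)B^2\in(0,2)$. By the spectral theorem,
$$\|(I-\gamma Q)w\|^2\le\|w\|^2-c_0\gamma\,\mathcal E(w),\qquad[(I-\gamma Q)w]\le[w].$$
Using Young's inequality and taking $K$ large, we obtain
$$\begin{aligned}\|w_{n+1}\|^2&\le(1+c_0\gamma\tau)\|w_n\|^2-c_0\gamma[w_n]^2+2\gamma\varphi[w_n]+C\gamma\varphi^2\\&\le(1+2\gamma\tau)\|w_n\|^2+C\gamma\tau a^2 .\end{aligned}$$
The same inequality holds at all earlier steps. Since $w_0=0$ and $\gamma(n+1)\tau\le K^{-15}$, it follows that $\|w_{n+1}\|^2\le Ca^2K^{-15}\le a^2K^{-14}$. This closes the induction. ∎

### 7.3 Proof of Proposition 5

Let $R_0=\sqrt{(\log\Lambda)/M}-1$. By Lemma 8, $|F|\le C\Lambda^{-1/(2d+2)}$ on $\{|x|\le R_0\}$.

Outside this ball, we recover $F$ from its values at points nearer the origin, where $\pi$ is much larger. Fix an integer $j\ge1$ and $0<\ell\le R_0/4$, and set $t_i=\ell(1+i/j)$ for $0\le i<j$. For $r\ge R_0$ and a unit vector $\mathbf e$, Lagrange interpolation at the nodes $r-t_i$ gives
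$$|F(r\mathbf e)|\le\sum_{i<j}\lambda_i\,|F((r-t_i)\mathbf e)|+\frac{(2\ell)^jB_j}{j!},\qquad\lambda_i=\frac{(2j)^{j-1}}{i!\,(j-1-i)!}.\tag{10}$$
Here $\sum_i\lambda_i=(4j)^{j-1}/(j-1)!\le(4e)^j\le11^j$.

On $[R_0/2,\infty)$, the radial weight $\varpi(r)=r^{d-1}\pi(r)$ satisfies $(\log\varpi)'\le(d-1)/r-mr\le-mR_0/4$. Hence $\varpi(r)\le e^{-m\ell R_0/4}\varpi(r-t_i)$ for $r\ge R_0$. Multiply (10) by $|F(r\mathbf e)|$, bound this factor by $B$ in the sum, and integrate in polar coordinates. Adding the contribution of the ball, we get
$$\Lambda\int F^2d\pi\le C\Lambda^{-1/(2d+2)}+\frac{(2\ell)^jB_j}{j!}+B\,11^je^{-m\ell R_0/4}.$$

It remains to choose $j$ and $\ell$.

- In case (i), fix $j$ and take $\ell=R_0^{-1/2}$. The right side is at most $C_j(\log\Lambda)^{-j/4}$, and $j$ is arbitrary.
- In case (ii), take $\ell=1/(2eb)$ and $j=\lfloor c_1R_0\rfloor$.
- In case (iii), take $j=\lfloor c_1R_0^2\rfloor$ and $\ell=\sqrt j/(2e^2b)$.

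In the last two cases the middle term is at most $e^{-j}$, where for (iii) we use $j!\ge(j/e)^j$. If $c_1$ is small enough, then $\ell\le R_0/4$ and $m\ell R_0/4\ge4j$, so the last term is at most $Be^{-j}$. This gives the stated forms of $\Gamma$. ∎

### 7.4 Proof of Proposition 6

We write $L=\log\Lambda$.

**Step 1: choice of $\Lambda$.** Let $R$ be large, and let $z$ be the average of $k(\cdot,y)$ over the sphere $|y|=R$. Then $z$ is radial, $\|z\|\le B$, and $\langle z,g\rangle=g(R)$ for radial $g$. Let $g_\Lambda$ be given by Lemma 9.

Let $\xi$ be a translate of $\zeta$ centred at a point of this sphere. Then
$$\|\xi\|=\|\zeta\|,\qquad\langle z,\xi\rangle\ge cR^{1-d},\qquad\|\xi\|_{L^1(\pi)}\le Ce^{-\sqrt{R/2}}.$$
By (13), $g_{\Lambda_0}(R)\ge cR^{2-2d}$ for $\Lambda_0=e^{\sqrt R/2}$. On the other hand, (12) and Lemma 8 give $|g_\Lambda(R)|\le e^{-cR^2}$ for $\Lambda\ge e^{MR^2}$. At most $CR^2$ doublings separate these two regimes. Hence some $\Lambda\ge\Lambda_0$ satisfies
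$$g_\Lambda(R)-g_{2\Lambda}(R)\ge cR^{-2d}.$$

Fix this $\Lambda$, and note that $R\le4L^2$. Lemma 10 with $\nu=4d+1$ gives a radial function $\rho=\kappa*\phi$ with $\rho(R)\ge cL^{-4d}$. By (14) and Lemma 8, $|\rho(2)|+|\rho'(2)|\le\Lambda^{-c}$.

**Step 2: an attracting sphere.** We find $r_*\in[1,L^C]$ and $\Psi=b_1\rho+b_2\Delta\rho$, with $|b_1|,|b_2|\le C$, such that
$$\Psi'(r_*)=0,\qquad\Psi''(r_*)\le-L^{-C}.\tag{11}$$
Set $U=\rho'/r$ and $W=r^{-d-1}(r^{d+1}U')'$, so that $(\Delta\rho)'=rW$. Since $\|\rho\|\le C$, there is a constant $C_2\ge1$ bounding $r|U|$, $|U'|$ and $|U''|$ on $[1,\infty)$.

By Step 1 and the mean value theorem, $U_*=\max_{r\ge2}|U|\ge L^{-C}$. This maximum is attained at some $r_2\le C_2/U_*\le L^C$. Changing the signs of $\phi$ and $\rho$ if necessary, we assume $U(r_2)=U_*$. Define
$$\sigma=\frac{U_*}{4r_2},\qquad\delta=\frac{\sigma^2}{4C_2},\qquad\beta=\frac1{4r_2^2}.$$
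All three are at least $L^{-C}$, and $|U(2)|<\delta\le U_*/2$. So $r_2$ is an interior maximum, and $W(r_2)\le0$. Let $r_1$ be the largest point of $(2,r_2)$ at which $U=\delta$. Then $U\ge\delta$ on $[r_1,r_2]$ and $U'(r_1)\ge0$. There are two cases.

*Case 1: $W\le\beta U$ on $[r_1,r_2]$.* Integrating $(r^{d+1}U')'\le\beta U_*r^{d+1}$ gives $U'\le U'(r_1)+\beta U_*r_2$ on this interval. Integrating again gives $U_*/2\le r_2U'(r_1)+U_*/4$, that is, $U'(r_1)\ge\sigma$. Therefore $U'\ge\sigma/2$ on $[r_1-\sigma/(2C_2),r_1]\subset[1,\infty)$. The function $U$ increases by at least $\delta$ over this interval, so it vanishes at some point $r_*$ of it. Then $\Psi=-\rho$ satisfies (11), since $\Psi''(r_*)=-r_*U'(r_*)\le-\sigma/2$.

*Case 2: $W/U>\beta$ somewhere in $[r_1,r_2]$.* As $(W/U)(r_2)\le0$, there is $r_*\in[r_1,r_2]$ with $(W/U)'(r_*)\le-\beta/r_2$. Take $\Psi=U(r_*)\Delta\rho-W(r_*)\rho$. Then $\Psi'=r\,(U(r_*)W-W(r_*)U)$ vanishes at $r_*$, and
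$$\Psi''(r_*)=r_*U(r_*)^2\,(W/U)'(r_*)\le-\delta^2\beta/r_2 .$$
This proves (11) in both cases.

**Step 3: the field.** By (11) and (14), $L^{-C}\le\|\nabla\Psi\|\le L^C$. Set $f=\nabla\Psi/\|\nabla\Psi\|$. For $C_1$ large enough, (c) follows from (11), and (b) follows from (14) with $|\alpha|\le5$.

For (a), write $f=\kappa*\nabla\tilde\phi$ with $\tilde\phi=(b_1\phi+b_2\Delta\phi)/\|\nabla\Psi\|$. The field $-\nabla\tilde\phi/\pi$ is smooth and equivariant. It is therefore the gradient of a smooth radial function $H$, which we normalize by $\int H\,d\pi=0$. By Lemma 10, $\nabla H$ is supported in a ball of radius $C\sqrt L$ and is bounded by $L^C\Lambda$. Hence $\|H\|_{C^1}\le L^C\Lambda$. Finally, for $g\in\mathcal H$,
$$\int H\,\mathcal Ag\,d\pi=-\int\nabla H\cdot g\,d\pi=\int\nabla\tilde\phi\cdot g\,dx=\langle f,g\rangle.\qquad∎$$

### 7.5 Proof of Theorem 2

**Step 1: parameters.** Take $\Lambda,P,f,H$ from Proposition 6, with $\Lambda$ large, and set
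$$K=\Gamma(\Lambda)^{1/37},\qquad a=\frac1{KP\Lambda},\qquad T=\frac Ka,\qquad\mu_0=(1+aH)\pi .$$
We have $P^5\le K\le\Lambda^{1/37}$. In case (i), this requires taking the exponent in $\Gamma$ large enough, which is possible because $C_1$ does not depend on it. It follows that $\Lambda\le T\le\Lambda^2$ and $e^{-K}\le a\le K^{-35}$.

By (a), $\mu_0$ is a $(1/K)$-perturbation of $\pi$, and $v_0=af$. By (b) and Proposition 5, applied to each $F/P$,
$$\int S^2d\pi\le\frac{CP^2}{\Lambda K^{37}}=CP^3aK^{-36}\le aK^{-35}.$$
Proposition 4 therefore gives $\|v_n/a-f\|\le K^{-7}$ for all $\gamma\le\gamma_0$ and all $n\le N=\lfloor T/\gamma\rfloor$. Note also that $\gamma aN\ge K-1$.

**Step 2: compression.** Since $|u''|\le C$, property (c) gives $u'\le-1/(2P)$ on an interval $\mathcal I=[r_*-c/P,\,r_*+c/P]\subset[\frac12,2P]$. Hence $u\ge c/(2P^2)$ at its left end and $u\le-c/(2P^2)$ at its right end.

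By symmetry, $v_n(x)=a\,u_n(|x|)\,x/|x|$, and Step 1 gives $|u_n-u|+|u_n'-u'|\le CK^{-7}$. The radial map $r\mapsto r+\gamma au_n(r)$ thus moves both ends of $\mathcal I$ inwards. Its derivative on $\mathcal I$ lies in $(0,\,1-\gamma a/(4P)]$. So it maps $\mathcal I$ into itself and contracts it.

Consequently, $\Sigma=X_N(\{x:|x|\in\mathcal I\})$ is a spherical shell of width at most $e^{-K/(5P)}$, and
$$\pi(\Sigma)\le Ce^{-K/(5P)},\qquad\mu_N(\Sigma)\ge\tfrac12\,\pi(|x|\in\mathcal I)\ge e^{-CP^2}.$$
If $\gamma\ge1/T$, then $N\le\Lambda^4\le e^{4P}$. In that case the average $\frac1N\sum_{n=1}^N\mu_n$ also gives $\Sigma$ a mass of at least $e^{-CP^2}$.

**Step 3: conclusion.** Apply (1) with any $q\ge1+K^{-1/5}$. Since $P\le K^{1/5}$,
$$D_q(\mu_N|\pi)\ge\tfrac15K^{4/5}-C-CK^{3/5}\ge K^{1/5},$$
and the same bound holds for the average. As $T\le\Lambda^2$, we have $K^{1/5}=\Gamma(\Lambda)^{1/185}\ge G(T)$, provided the exponent in $\Gamma$ is large enough in case (i), or the constant $c$ in $G$ is small enough in cases (ii) and (iii). Thus $\varepsilon=1/G(T)\ge K^{-1/5}\ge1/K$, and the theorem follows. ∎

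### 7.6 Proof of Theorem 7

Let $\mathcal G$ be the RKHS of the kernel $e^{-(x-y)^2/2}$. Its elements vanish at infinity. They also satisfy $\|g\|_{L^2(dx)}\le C\|g\|_{\mathcal G}$, because the Gaussian has a bounded Fourier transform. Hence $\mathcal H_0=\mathbb R\oplus\mathcal G$ is an orthogonal sum, and $z=1$ satisfies $\langle z,g\rangle=g(\infty)$. Let $g_\Lambda$ be given by Lemma 9 for this $z$.

For large $R$, let $\xi(x)=\mathbb P(|x+Y|>R)$, where $Y\sim\mathcal N(0,1)$. Then $1-\xi$ is a constant multiple of $e^{-x^2/2}*\mathbf 1_{[-R,R]}$, so
$$\langle z,\xi\rangle=1,\qquad\|\xi\|^2\le CR,\qquad\|\xi\|_{L^1(\pi)}\le2e^{-R^2/4}.$$
By (13), $g_{\Lambda_0}(\infty)\ge c/R$ for $\Lambda_0=e^R$.

For $\Lambda\ge e^{R^7}$, Lemma 8 and (12) give $|g_\Lambda|\le R^{-2}$ on $[-R^3,R^3]$. Since $\|g_\Lambda-g_\Lambda(\infty)\|_{L^2(dx)}\le C$, this forces $|g_\Lambda(\infty)|\le CR^{-3/2}$. Counting doublings as before, we find $\Lambda\ge e^R$ such that
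$$g_\Lambda(\infty)-g_{2\Lambda}(\infty)\ge cR^{-8}\ge cL^{-8},\qquad L=\log\Lambda .$$

Apply Lemma 10 with $\nu=9$; here $R_1=\sqrt{8L}$. We get $\rho=\kappa*\phi$ with $\rho(\infty)\ge cL^{-8}$, and hence $cL^{-8}\le\|\rho\|\le C$. On the half-line $\mathcal J=[2R_1+1,\infty)$,
$$|\rho(x)-\rho(\infty)|\le3\Lambda e^{-R_1^2/2}=3\Lambda^{-3}.$$

Set $f=\rho/\|\rho\|$, and define $H$ by $H'=-\phi/(\|\rho\|\pi)$ and $\int H\,d\pi=0$. For $P=L^C$ with $C$ large, we have $f\ge1/P$ on $\mathcal J$. As in Step 3 of Section 7.4, properties (a) and (b) hold, except that $H$ is not radial. Proposition 4 does not require radial symmetry when $d=1$.

Step 1 of Section 7.5 therefore applies, in case (iii), so $K$ is a positive power of $\Lambda$. It gives $v_n\ge a/(2P)$ on $\mathcal J$ for all $n\le N$. Every point of $\mathcal J$ thus moves to the right by at least $(K-1)/(2P)$ in $N$ steps. Since $T\le\Lambda^2$, this distance is at least $T^c$, and $1/K\le T^{-c}$, for a small $c>0$. Finally,
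$$\mu_0(\mathcal J)\ge c\,e^{-(2R_1+2)^2/2}\ge\Lambda^{-17}\ge T^{-17}.\qquad∎$$

## 8 Auxiliary results

**Lemma 8.** *If $F\in\mathcal H_0$ and $\|F\|\le1$, then $|F(x)|^{d+1}\le Ce^{M(|x|+1)^2/2}\|F\|_{L^1(\pi)}$ for all $x$.*

*Proof.* The function $F$ is bounded by $B$ and is $B$-Lipschitz. So $|F|\ge|F(x)|/2$ on the ball of radius $|F(x)|/(2B)\le1/2$ around $x$. On this ball, $\pi\ge ce^{-M(|x|+1)^2/2}$. ∎

**Lemma 9.** *Let $z\in\mathcal H_0$ be radial with $\|z\|\le B$. For each $\Lambda>0$ there is a radial function $\psi_\Lambda$ with $|\psi_\Lambda|\le\Lambda$ such that $g_\Lambda=z-\kappa*(\psi_\Lambda\pi)$ satisfies*
$$\|g_\Lambda\|\le B,\qquad\|g_\Lambda\|_{L^1(\pi)}\le B^2/\Lambda,\tag{12}$$
$$\langle z,g_\Lambda\rangle^{1/2}\,\|\xi\|\ge\langle z,\xi\rangle-\Lambda\|\xi\|_{L^1(\pi)}\qquad\text{for all }\xi\in\mathcal H_0.\tag{13}$$

*Proof.* Consider the set $\{\kappa*(\psi\pi):\psi\text{ radial},\ |\psi|\le\Lambda\}\subset\mathcal H_0$. It is the image of a weakly compact convex subset of $L^2(\pi)$ under a bounded operator, so it is closed and convex. Let $\kappa*(\psi_\Lambda\pi)$ be the projection of $z$ onto it.

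By the characterization of projections, $\psi_\Lambda$ maximizes $\langle g_\Lambda,\kappa*(\psi\pi)\rangle=\int g_\Lambda\psi\,d\pi$ over the admissible $\psi$. Since $g_\Lambda$ is radial, the maximum equals $\Lambda\|g_\Lambda\|_{L^1(\pi)}$. Thus
$$\langle z,g_\Lambda\rangle=\|g_\Lambda\|^2+\Lambda\|g_\Lambda\|_{L^1(\pi)}.$$
This gives (12) by Cauchy–Schwarz. It also gives $\|g_\Lambda\|^2\le\langle z,g_\Lambda\rangle$. Then (13) follows from $\|g_\Lambda\|\|\xi\|\ge\langle g_\Lambda,\xi\rangle\ge\langle z,\xi\rangle-\Lambda\|\xi\|_{L^1(\pi)}$. ∎

**Lemma 10.** *In the setting of Lemma 9, fix $\nu\ge1$. Let $\Lambda$ be large, $L=\log\Lambda$ and $R_1=\sqrt{8L/m}$. There is a smooth radial function $\phi$, supported in $\{|x|\le R_1+1\}$ and with $\int|\phi|\,dx\le3\Lambda$, such that $\rho=\kappa*\phi$ satisfies*
$$\|\rho\|\le C,\qquad\|\rho-(g_\Lambda-g_{2\Lambda})\|_\infty\le CL^{-\nu},$$
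*and, for every multi-index $\alpha$,*
$$|\partial^\alpha\phi|\le C_\alpha L^{\nu|\alpha|}\Lambda\,\pi,\qquad\|\partial^\alpha\rho\|\le C_\alpha L^{\nu|\alpha|},\qquad\|\partial^\alpha\rho\|_{L^1(\pi)}\le C_\alpha L^{\nu|\alpha|}/\Lambda.\tag{14}$$
*The constants and the threshold on $\Lambda$ do not depend on $z$.*

*Proof.* We have $g_\Lambda-g_{2\Lambda}=\kappa*(\psi\pi)$, where $\psi=\psi_{2\Lambda}-\psi_\Lambda$ and $|\psi|\le3\Lambda$. Set $\phi_1=\psi\pi\mathbf 1_{\{|x|\le R_1\}}$ and $\rho_1=\kappa*\phi_1$. Since $\pi(|x|>R_1-1)\le\Lambda^{-2}$,
$$\|\rho_1-(g_\Lambda-g_{2\Lambda})\|\le3B/\Lambda .$$
With (12), this gives $\|\rho_1\|\le C$ and $\|\rho_1\|_{L^1(\pi)}\le C/\Lambda$.

Let $\eta$ be a standard radial mollifier supported in the ball of radius $L^{-\nu}$, so that $\int|\partial^\alpha\eta|\le C_\alpha L^{\nu|\alpha|}$. Set $\phi=\eta*\phi_1$. Then $\rho=\eta*\rho_1$, and $\|\rho-\rho_1\|_\infty\le CL^{-\nu}$ because $\rho_1$ is $C$-Lipschitz.

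For $|x|\le R_1+1$ and $|y|\le L^{-\nu}$, we have $\pi(x+y)\le C\pi(x)$. This gives the first bound in (14). The second bound, and $\|\rho\|\le C$, hold because $\partial^\alpha\rho=\partial^\alpha\eta*\rho_1$ and translations are isometries of $\mathcal H_0$. The third bound follows from the estimate, valid for $|y|\le L^{-\nu}$,
$$\int|\rho_1(x)|\,\pi(x+y)\,dx\le C\|\rho_1\|_{L^1(\pi)}+C\,\pi(|x|>R_1-1)\le C/\Lambda.\qquad∎$$
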